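# Existence and Nonexistence of Final Opinions in Nonlinear Opinion Dynamics over Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon models are used to predict the final opinion distribution of saturated opinion dynamics on large networks. Such a prediction presupposes that the continuum model has a final state, as every finite undirected network does. We examine this premise for the hyperbolic tangent model with attention $u$, self weight $\alpha$, damping $\bar d$, and influence weight $\gamma\neq0$. If $u\alpha<\bar d$, all solutions with bounded data converge, on every graphon. This bound is sharp. At $u\alpha=\bar d$ we construct a positive block graphon and a piecewise Lipschitz input for which the mean opinion can oscillate forever, although no agent is bistable. For $\gamma<0$ this happens for an open set of initial opinions. If $u\alpha-\bar d$ is positive and at most a small constant times $u|\gamma|$, a suitable graphon and initial condition make the mean change sign infinitely often without any input. In contrast, if both the graphon and the input are constant on finitely many blocks, all solutions converge for all parameter values.

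## I. INTRODUCTION

In the nonlinear opinion model of [2], agents respond to their own and their neighbors' opinions through a saturating function. Xing, Bizyaeva, and Johansson [1] showed that a continuum equation over a graphon approximates this model on large random graphs. They then compared the final opinion distribution of the network with that of the continuum state $\theta(\cdot,\infty)=\lim_{t\to\infty}\theta(\cdot,t)$.

This paper asks whether that limit exists. There are good reasons to expect so: the model has a decreasing energy, its nonlinearity is analytic, and on a finite undirected network these facts force convergence. Over a graphon, however, the answer changes at a second attention threshold, $u=\bar d/\alpha$. Unlike the pitchfork threshold, it does not depend on the network.

### A. Related Work

Well-posedness and the pitchfork bifurcation of the continuum model are studied in [3]. Convergence of finite symmetric networks follows from Hopfield's energy [4] and the Łojasiewicz inequality [5], [6]. Simon's extension of that inequality [7] has been adapted to nonlocal equations whose local energy is uniformly convex [8], [9]. Theorem 1(i) below is an application of this known method.

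Without convexity, convergence results for related scalar equations assume a nondegeneracy condition on the branches of the inverse nonlinearity [10]. The closest work to ours is that of Park and Pego [11]. They found nonconvergent solutions of the mass-conserving equation $\partial_tv=-f(v)+\int f(v)$ for nonmonotone cubic and piecewise linear $f$. Their examples use a curve of finitely valued equilibria and finely tuned initial data, in which small groups leave an unstable state at widely separated times. We borrow the idea of late departures in Theorem 4. Such curves of equilibria, however, do not exist in the present model (Lemma 2).

Smooth nonanalytic gradient flows can follow a valley of infinite length [12] (see [13] for a recent oscillating version). Poláčik and Rybakowski [14] realized nonconvergent flows in heat equations by designing a nonanalytic nonlinearity. Theorem 3 also uses a valley, but here the nonlinearity is prescribed and analytic. Nonconvergence is also known for heterogeneous bounded confidence models [15], whose interactions are not symmetric.

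### B. Contributions

We show that, for every $\alpha>0$ and $\gamma\ne0$, the smallest attention at which final opinions can fail to exist is exactly $\bar d/\alpha$ (Theorems 1 and 3). The counterexample at the threshold is the main result. It needs only finitely many communities and involves no bistable agents. For antagonistic interactions, it survives every sufficiently small perturbation of the initial opinions. The key observation is that, at this attention, the distribution of biases in a community can reproduce any sufficiently regular local response, up to an affine term.

We also prove that block graphons with blockwise constant inputs always have final opinions (Theorem 2). No convexity or nondegeneracy is assumed, and the initial opinions may take infinitely many values. The proof uses Ax's transcendence theorem [16].

Finally, for zero input and $u\alpha>\bar d$, we determine up to an absolute constant how strong the influence must be for convergence to fail on some graphon (Theorems 1(ii) and 4).

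### C. Outline

Section II states the problem, Section III presents the results, and Section IV applies them to an example. Section V concludes. All proofs are in the Appendix.

**Notation.** Let $\mathcal I=[0,1]$. The $L^p$ norm is $\|\cdot\|_p$, and the $L^2$ inner product is $\langle\cdot,\cdot\rangle$. We write $z_+=\max(z,0)$ for a real number $z$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Symbols introduced in a proof are local to it.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graphons

A graphon is a symmetric measurable function $W:\mathcal I^2\to\mathcal I$. Its operator is $(T_Wv)(y)=\int_{\mathcal I}W(y,z)v(z)\,dz$. We call $W$ a *block graphon* if $\mathcal I$ has a finite partition into intervals $\mathcal I_j$ such that $W$ is constant on each $\mathcal I_j\times\mathcal I_l$.

Our counterexamples satisfy the regularity and positivity hypotheses of [1], collected here.

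**Assumption 1.** For some finite partition into intervals $\mathcal I_j$, the graphon is Lipschitz on each $\mathcal I_j\times\mathcal I_l$, and the input and initial condition are Lipschitz on each $\mathcal I_j$. Moreover, $\inf W>0$.

### B. Nonlinear Opinion Dynamics

The opinion $\theta(y,t)$ of agent $y\in\mathcal I$ obeys

$$\partial_t\theta=-\bar d\,\theta+u\tanh(\alpha\theta+\gamma T_W\theta)+b. \tag{1}$$

Here $\bar d,u>0$ and $\alpha\ge0$. Interactions are cooperative if $\gamma>0$ and antagonistic if $\gamma<0$. Throughout, $\gamma\ne0$, and the input $b$ and the initial condition belong to $L^\infty(\mathcal I)$. The right-hand side is globally Lipschitz on $L^\infty$, so solutions are unique and global.

### C. Problem Formulation

A solution *converges* if it tends in $L^2$ to an equilibrium of (1). Its opinion distribution then converges weakly [1, Theorem 3]. Solutions are bounded, so if the mean opinion

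$$\bar\theta(t)=\int_{\mathcal I}\theta(y,t)\,dy$$

has no limit, then the opinion distribution has no weak limit either.

**Problem.** Determine for which parameters and network structures every solution of (1) converges, and whether the opinion distribution itself can fail to settle.

## III. MAIN RESULTS

### A. Existence of Final Opinions

The first result requires nothing of the graphon.

**Theorem 1 (Arbitrary graphons).** *Every solution of (1) converges, for every graphon, in each of the following cases:*

*(i) $u\alpha<\bar d$;*

*(ii) $b=0$ and $u\alpha-\bar d\ge8u|\gamma|$.*

*Proof:* See Appendix B.

For $\gamma>0$, the pitchfork occurs at $u^*=\bar d/(\alpha+\gamma\lambda_{\max}(T_W))$ [3], and $u^*\alpha<\bar d$. Part (i) therefore justifies the use of $\theta(\cdot,\infty)$ near the bifurcation in [1].

The second result requires nothing of the parameters.

**Theorem 2 (Block graphons).** *Suppose that $W$ is a block graphon and that $b$ is constant on each block. Then every solution of (1) converges, for all $\bar d,u,\alpha,\gamma$.*

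*Proof:* See Appendix C.

### B. Nonconvergence at the Critical Attention

At $u\alpha=\bar d$, an agent exposed to a constant influence still has a unique, globally attracting opinion. Nevertheless, the population need not settle.

**Theorem 3 (Persistent oscillation at the threshold).** *Suppose that $u\alpha=\bar d$. There are a block graphon $W\ge1/25$, an input $b$, and an initial condition satisfying Assumption 1 such that*

$$\liminf_{t\to\infty}\bar\theta(t)<\limsup_{t\to\infty}\bar\theta(t). \tag{2}$$

*The number of blocks is an absolute constant. If $\gamma<0$, then (2) holds for all initial conditions in an $L^\infty$ neighborhood of this one.*

*Proof:* See Appendix E.

Thus neither the strict inequality in Theorem 1(i) nor the hypothesis on the input in Theorem 2 can be removed. For antagonistic interactions, convergence cannot even be recovered by restricting to generic initial opinions.

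### C. Nonconvergence without Input

Above the threshold, agents are bistable and an input is no longer needed.

**Theorem 4 (Infinitely many reversals).** *Suppose that $b=0$ and*

$$0<u\alpha-\bar d\le\frac{u|\gamma|}{2\cdot10^4}.$$

*There are a finite-rank graphon $W\ge1/25$ and an initial condition satisfying Assumption 1 such that*

$$\liminf_{t\to\infty}\bar\theta(t)<0<\limsup_{t\to\infty}\bar\theta(t).$$

*Proof:* See Appendix F.

By Theorem 1(ii), the upper bound on $u\alpha-\bar d$ has the right order. The constant is not optimized, and the initial condition is finely tuned.

For strong influence, the results give a complete characterization. *If $|\gamma|\ge2\cdot10^4\alpha$, then all solutions converge for all graphons and inputs if and only if $u\alpha<\bar d$.*

**Remark 1.** Let $\gamma>0$, and sample networks from either counterexample under the hypotheses of [1, Theorem 1]. With probability tending to one, they follow the continuum solution on any fixed time interval. Each network converges, but the number of swings of a fixed size made by its mean opinion tends to infinity in probability with the network size.

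## IV. EXAMPLE

Take $\bar d=\alpha=\gamma=1$ and the graphon simulated in [1]. Its blocks have sizes $0.9$ and $0.1$, internal weights $0.1$ and $0.5$, and mutual weight $0.2$. Hence $\lambda_{\max}(T_W)=0.07+\sqrt{0.004}$ and $u^*\approx0.88$.

Theorem 1 gives final opinions for all $u<1$ and every bounded input. Theorem 2 gives them for all $u$ when the input is constant on each community. With the same $\bar d,\alpha,\gamma$, other graphons lose final opinions at $u=1$ with an input, and at each $u\in(1,1.00005]$ without one.

## V. CONCLUSIONS

Final opinions over a graphon are guaranteed below the attention $\bar d/\alpha$, and at all attentions for block models with blockwise constant input. They can fail to exist at that attention and in a range above it. We have not decided the case $u\alpha=\bar d$ with $b=0$. Nor have we decided whether open sets of nonconvergent initial conditions occur when $\gamma>0$ or $u\alpha>\bar d$.

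## APPENDIX

### A. Normalization and Energy

Set $x=(\bar d\theta-b)/u$ and rescale time by $\bar d$. Then (1) becomes

$$\dot x=-x+\tanh(ax+h),\qquad h=Kx+\beta, \tag{3}$$

where

$$a=u\alpha/\bar d,\qquad g=u\gamma/\bar d,\qquad K=gT_W,\qquad \beta=(ab+gT_Wb)/u.$$

We call $h$ the *field*. We also consider (3) for any bounded symmetric kernel $K$ on a space of finite mass $M$. On $(-1,1)$ define $f(x)=\operatorname{artanh}x-ax$ and $U(x)=\int_0^xf$. The residual and the energy are

$$r=f(x)-h,\qquad E(x)=\int\big(U(x)-\beta x\big)-\tfrac12\langle x,Kx\rangle.$$

**Lemma 1.** *Let $\tanh(a+M\sup|K|+\|\beta\|_\infty)<x_{\max}<1$. The ball $\|x\|_\infty<x_{\max}$ is forward invariant, and every solution enters it. In this ball,*

$$\dot x=-\omega r,\qquad \dot E=-\int\omega r^2,$$

*where $0<\omega_0\le\omega(y,t)\le1$. Moreover, $\|r\|_2^2$ is integrable at infinity, and $r\to0$ almost everywhere and in $L^2$.*

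*Proof.* Variation of constants gives invariance and $\limsup\|x\|_\infty\le1$. A second application shows that every solution enters the ball. There $\dot x=\tanh(\operatorname{artanh}x-r)-x$, so the mean value theorem gives $\omega$. Symmetry of $K$ gives $\dot E=\langle r,\dot x\rangle$.

Since $E$ is bounded, $\|r\|_2^2$ is integrable. By Fubini, $r(y,\cdot)$ is square integrable for almost every $y$. It is also Lipschitz, so it tends to zero. Dominated convergence finishes the proof. ∎

With $\eta=a-1$ and $q(x)=x^2/(1-x^2)$, the power series of $\operatorname{artanh}$ gives

$$f'(x)=q(x)-\eta,\qquad \frac{x^2}3\le\frac{f(x)}x+\eta\le\frac{q(x)}3. \tag{4}$$

### B. Proof of Theorem 1

*(i)* Here $f'\ge1-a>0$. By the spectral theorem,

$$K=\sum_{j\le n}\lambda_je_j\otimes e_j+K_1,\qquad \lambda_j\ne0,\qquad \|K_1\|_{L^2\to L^2}\le\frac{1-a}2.$$

The eigenfunctions $e_j$ are bounded, so $K_1$ has a bounded kernel. For $\mu\in\mathbb R^n$ put

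$$F_\mu(x)=\int U(x)-\tfrac12\langle x,K_1x\rangle-\Big\langle\beta+\sum_j\mu_je_j,x\Big\rangle+\sum_j\frac{\mu_j^2}{2\lambda_j}.$$

This functional is strongly convex. Its minimizer $x_\mu$ is the fixed point of the $L^2$ contraction $x\mapsto f^{-1}(K_1x+\beta+\sum\mu_je_j)$, and $\|x_\mu\|_\infty<1$.

The operator $f'(x_\mu)-K_1$ is invertible on $L^2$. Since $K_1$ maps $L^2$ into $L^\infty$, it is also invertible on $L^\infty$. By the analytic implicit function theorem, $\Phi(\mu)=F_\mu(x_\mu)$ is real analytic.

Along a solution, let $\mu_j=\lambda_j\langle e_j,x\rangle$. Then $F_\mu(x)=E(x)$, the gradient of $F_\mu$ at $x$ is $r$, and $\partial_j\Phi(\mu)=\langle e_j,x-x_\mu\rangle$. Strong convexity gives

$$|\nabla\Phi(\mu)|\le\|x-x_\mu\|_2\le C\|r\|_2,\qquad 0\le E-\Phi(\mu)\le C\|r\|_2^2.$$

The Łojasiewicz inequality [5] states that near any point $\mu^*$ one has $|\Phi-\Phi(\mu^*)|^\varsigma\le C|\nabla\Phi|$ for some $\varsigma\in[1/2,1)$. On the compact limit set of $\mu(t)$, the function $\Phi$ equals $E_\infty=\lim E$. A finite cover therefore gives $(E-E_\infty)^\varsigma\le C\|r\|_2$ for large $t$. Unless the solution is stationary,

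$$-\frac d{dt}(E-E_\infty)^{1-\varsigma}\ge c\|r\|_2\ge c\|\dot x\|_2.$$

The trajectory has finite length and converges. Its limit is an equilibrium because $r\to0$.

*(ii)* Now $|g|\le\eta/8$. Let $\ell=\limsup\|x\|_2$. From $\int xf(x)=\langle x,Kx\rangle+o(1)$ and (4),

$$\ell^2\le\min\{1,3(\eta+|g|)\}<\frac{16\eta}{2+\eta}.$$

Hence $\limsup\|h\|_\infty\le|g|\ell<h_1$, where $h_1=\frac\eta2\sqrt{\eta/(2+\eta)}$.

By (4), $|f'(x)|\le\eta/2$ implies $|f(x)|\ge\eta|x|/2\ge h_1$. So almost every agent eventually stays in one of the three intervals on which $|f'|>\eta/2$. Consequently, as $t,t'\to\infty$,

$$\tfrac\eta2\|x(t)-x(t')\|_2\le\|f(x(t))-f(x(t'))\|_2+o(1)\le|g|\,\|x(t)-x(t')\|_2+o(1).$$

The solution is Cauchy in $L^2$. ∎

### C. Proof of Theorem 2

**Lemma 2.** *For every real $n\times n$ matrix $A$ and every $\mathbf v\in\mathbb R^n$, the equation $\mathbf x=\tanh(A\mathbf x+\mathbf v)$ has finitely many real solutions.*

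*Proof.* Ax's theorem [16] states that if $z_1,\dots,z_m\in s\,\mathbb C[[s]]$, $m\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

The solution set is compact and real analytic. If it is infinite, the curve selection lemma [5] gives a nonconstant analytic arc $\mathbf x(s)$ in it. Then $\mathbf z(s)=A(\mathbf x(s)-\mathbf x(0))$ is not identically zero. Relabel so that $z_1,\dots,z_m$ is a basis of the rational span of its coordinates.

Every $e^{z_i}$ is algebraic over $\mathbb C(e^{z_1},\dots,e^{z_m})$. So is every $x_i$, being a rational function of $e^{z_i}$. So is every $z_i$, being affine in $\mathbf x$. The transcendence degree is thus at most $m$, a contradiction. ∎

The field is constant on each block, so it is a vector $\mathbf h(t)$. Let $\mathcal L$ be its limit set, and suppose that $\mathcal L$ is not a point.

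The map $f:(-1,1)\to\mathbb R$ is proper, has at most two critical values, and takes each value at most three times. Choose $\mathbf h^*\in\mathcal L$ with the fewest coordinates that are critical values. Surround the points of $f^{-1}(h_j^*)$ by disjoint compact intervals $N_{jl}$. If $h_j^*$ is not critical, take them so small that $f$ is injective on each. Choose $\delta>0$ such that:

- $|f(x)-h_j^*|\le2\delta$ implies $x\in\bigcup_lN_{jl}$;
- no critical value other than $h_j^*$ is within $\delta$ of $h_j^*$;
- some point of $\mathcal L$ is at distance more than $\delta$ from $\mathbf h^*$.

Let $\mathbf h\in\mathcal L$ be within $\delta$ of $\mathbf h^*$. By minimality, $h_j=h_j^*$ whenever $h_j^*$ is critical. Hence $f(x)=h_j$ has at most one root in each $N_{jl}$.

Take $t_n\to\infty$ with $\mathbf h(t_n)\to\mathbf h^*$. By Lemma 1, there are $\varepsilon_n\to0$ such that the agents with $\sup_{t\ge t_n}|r(y,t)|\le\varepsilon_n$ have measure $1-o(1)$. Let $Y^n_{jl}$ consist of those among them with $y\in\mathcal I_j$ and $x(y,t_n)\in N_{jl}$. Pass to a subsequence along which $|Y^n_{jl}|\to\nu_{jl}$.

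Fix $\varrho\in(0,\delta)$, and let $t_n'$ be the first time after $t_n$ at which $|\mathbf h-\mathbf h^*|=\varrho$. For large $n$, continuity keeps the agents of $Y^n_{jl}$ in $N_{jl}$ throughout $[t_n,t_n']$. Along a further subsequence, $\mathbf h(t_n')\to\mathbf h^\varrho\in\mathcal L$. If $\nu_{jl}>0$, the opinions in $Y^n_{jl}$ at time $t_n'$ converge uniformly to the unique root $x_{jl}\in N_{jl}$ of $f(x)=h_j^\varrho$. Therefore

$$f(x_{jl})=h_j^\varrho=\beta_j+g\sum_{j',l'}W_{jj'}\nu_{j'l'}x_{j'l'}.$$

This is a system of the form in Lemma 2, with coefficients independent of $\varrho$. Different $\varrho$ give different fields, and hence different solutions. This contradicts Lemma 2.

Thus $\mathbf h(t)$ converges, and so does $f(x(y,t))$ for almost every $y$. Since $f$ is proper with finite fibers, $x(y,t)$ converges too. Dominated convergence completes the proof. ∎

### D. From Signed Kernels to Positive Graphons

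Both counterexamples are first built with a signed kernel. We convert them by a weighted version of the usual doubling of signed networks [17]. The weights make the oscillation visible in the mean.

Let $(\Omega,\nu)$ have mass $M$, let $K$ be symmetric with $M\sup|K|\le|g|/20$, and let $\beta_0$ be bounded. Choose $p_\pm:\Omega\to[1/4,3/4]$ with $p_++p_-=1$, and choose $c_*\in[1/19,1/18]$. Give $\Omega\times\{+,-\}$ the measure $d\hat\nu=p_i(y)\,d\nu(y)$. On the probability space defined by $\hat\nu/M$, set

$$W\big((y,i),(z,j)\big)=\frac{ijMK(y,z)}g+\frac{c_*}{p_i(y)p_j(z)},\qquad\beta(y,i)=i\beta_0(y).$$

Then $1/25\le W\le1$. Write the state of agent $(y,i)$ as $i\,x_i(y)$. Since $\tanh$ is odd, direct substitution gives $\dot x_i=-x_i+\tanh(ax_i+h_i)$, where

$$h_i=\beta_0+K(p_+x_++p_-x_-)-\frac{i\lambda\Delta}{p_i},\qquad\Delta=\int(x_+-x_-)\,d\nu,\qquad\lambda=-\frac{gc_*}M. \tag{5}$$

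The subspace $x_+=x_-$ is invariant and carries the signed system (3) with data $K,\beta_0$. The last term of (5) contributes $\lambda\Delta^2/2$ to the energy computed with $\hat\nu$. The mean state is

$$M^{-1}\int(p_+x_+-p_-x_-)\,d\nu. \tag{6}$$

Below, $\Omega$ consists of finitely many intervals, circles, and atoms, with densities bounded above and below. Parametrizing the continuous pieces by their distribution functions, and replacing atoms by intervals, transfers the system to $\mathcal I$. This preserves piecewise Lipschitz continuity.

### E. Proof of Theorem 3

Here $a=1$. Let $\vartheta=f^{-1}$ and $G(h)=\max_x(hx-U(x))$, so that $G'=\vartheta$. Since $f'(x)\ge x^2$,

$$(f(x)-f(x'))(x-x')\ge(x-x')^4/12. \tag{7}$$

**Step 1: Prescribing the response of a community.**

**Lemma 3.** *For each $\Lambda>0$ there is $\varepsilon>0$ with the following property. Let $B\in C^2[-\varepsilon,\varepsilon]$, where $B''$ is $1$-Lipschitz and $B''(0)\ge0$. Then there is a continuous $\rho:[-\Lambda,\Lambda]\to[1/2,3/2]$ such that*

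$$\Psi(h):=\int_{-\Lambda}^\Lambda\rho(s)G(h+s)\,ds=\frac\chi2h^2+\tau h+\mathrm{const}-B(h),\qquad|h|\le\varepsilon,$$

*for some $\tau\in\mathbb R$ and $\chi\ge\vartheta(\Lambda)$. Moreover, $0<\Psi''\le3$ on $\mathbb R$.*

*Proof.* The function $\vartheta'=\vartheta^{-2}-1$ is even and positive, with integral $2$. For $h>0$,

$$\vartheta'''=(10-6\vartheta^2)(1-\vartheta^2)\vartheta^{-8}>0.$$

Since $\vartheta(h)\sim(3h)^{1/3}$ at zero, $\vartheta'''\ge ch^{-8/3}$ on $(0,1]$. Two integrations by parts, as in Pólya's criterion, give

$$\widehat{\vartheta'}(\xi)=\frac2{\xi^2}\int_0^\infty\vartheta'''(h)(1-\cos\xi h)\,dh\ge c(1+|\xi|)^{-1/3}.$$

For $|\xi|\ge1$ the inequality follows by integrating over $(0,1/|\xi|)$. For $|\xi|\le1$ it follows from positivity and continuity.

By Cauchy–Schwarz, $\int|\hat\varphi|(1+|\xi|)^{1/3}\,d\xi\le C\|\varphi\|_{H^1}$. Fourier division therefore defines a bounded linear map $D:H^1(\mathbb R)\to C_b(\mathbb R)$ with

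$$\int_{\mathbb R}(D\varphi)(s)\,\vartheta'(h+s)\,ds=\varphi(h).$$

Let $\varepsilon\le\min(1,\Lambda/2)$. Let $\mathcal H$ be the space of $\varphi\in H^1(-\varepsilon,\varepsilon)$ with $\varphi(0)=0$, normed by $\|\varphi'\|_2$. Reflect $\varphi$ at $\pm\varepsilon$ and extend it by zero beyond $\pm2\varepsilon$. The extension satisfies $\|\tilde\varphi\|_{H^1}\le C\|\varphi\|_{\mathcal H}$, uniformly in $\varepsilon$. For bounded $v$ put

$$\mathcal Rv(h)=\int_{|s|>\Lambda}v(s)\big(\vartheta'(h+s)-\vartheta'(s)\big)\,ds.$$

Since $\vartheta''$ is integrable away from zero, $\|\mathcal Rv\|_{\mathcal H}\le C_\Lambda\sqrt\varepsilon\,\|v\|_\infty$. For small $\varepsilon$, the contraction principle solves

$$\varphi=\mathcal R(1+D\tilde\varphi)-\big(B''-B''(0)\big)$$

with $\|\varphi\|_{\mathcal H}\le C_\Lambda\sqrt\varepsilon$.

Take $\rho=1+D\tilde\varphi$ on $[-\Lambda,\Lambda]$. For small $\varepsilon$ it lies in $[1/2,3/2]$, and the equation says that $\Psi''+B''$ is constant on $[-\varepsilon,\varepsilon]$. The constant is $\chi\ge\Psi''(0)\ge\vartheta(\Lambda)$. The last assertion follows from $\int\vartheta'=2$. ∎

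**Step 2: An oscillating valley.**

For $R>0$ let $Z(R)=R(2+\sin\log R)$, and let $Z(0)=0$. Then $1/2\le Z'\le4$ and $|Z''|\le2/R$. Let $Y=Z^{-1}$, and define on $\mathbb R^3$

$$\Phi_0(R,z,\psi)=R^{17}+(z-R\psi)^2-R^2z+\int_0^{z_+}Y(s)^2\,ds+\int_0^{R_+}2sZ(s)\,ds.$$

For $R>0$, integration by parts gives $\Phi_0=R^{17}+H$, where

$$H=(z-R\psi)^2+\Gamma,\qquad\Gamma=\int_{Z(R)}^z\big(Y(s_+)^2-R^2\big)\,ds\ge0.$$

We have $\partial_\psi\Phi_0=-2R(z-R\psi)$ and $\partial_z\Phi_0+R^{-1}\partial_\psi\Phi_0=\partial_z\Gamma$. If both vanish, then $z=R\psi=Z(R)$, so $H$ is minimal and $\partial_R\Phi_0=17R^{16}$. Thus *$\Phi_0$ has no critical point with $R>0$.*

For $z\ge0$ we have $|\partial_z\Gamma|\ge R|z-Z(R)|/4$. By integration and convexity in $z$,

$$\tfrac18R\,(z-Z(R))^2\le\Gamma\le\tfrac4R(\partial_z\Gamma)^2.$$

For $z<0$ we have $\Gamma\ge\Gamma(R,0)\ge R^3/8$. Consequently, if $R>0$ is small and $H\le R^{17}$, then $z>0$ and

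$$z=Z(R)+O(R^8),\qquad\psi=2+\sin\log R+O(R^7),\qquad H\le CR^{-3}|\nabla\Phi_0|^2. \tag{8}$$

**Step 3: Realizing the valley.**

Every homogeneous polynomial is a linear combination of powers of linear forms. Hence $\Phi_0$ is a sum of $n$ functions, each depending only on the inner product with a unit vector $k_j$. The number $n$ is absolute. Adding zero terms, we include the three coordinate vectors, with $k_1$ in the $\psi$ direction.

Each summand has a locally Lipschitz second derivative that is nonnegative at zero. Indeed, the only quadratic term is $z^2$. The two integrals have second derivatives $2YY'$ and $2Z+2RZ'$, which vanish at zero and have bounded derivatives.

Choose $\Lambda$ so small that $3n\Lambda/\vartheta(\Lambda)\le|g|/20$, and take $\varepsilon$ from Lemma 3. Write $\mu=(\varepsilon/5)(R,z,\psi)$ and

$$\Phi(\mu)=\kappa\Phi_0(R,z,\psi)=\sum_jB_j(k_j\cdot\mu).$$

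For small $\kappa>0$, Lemma 3 applies to every $B_j$ and gives $\rho_j,\Psi_j,\chi_j,\tau_j$. Put

$$Q=\sum_j\chi_jk_jk_j^\top\succeq\vartheta(\Lambda)I,\qquad\tau=\sum_j\tau_jk_j.$$

Let $\Omega$ consist of $n$ copies of $[-\Lambda,\Lambda]$ with measures $\rho_j(s)\,ds$, and let $k=k_j$ on copy $j$. Set

$$K\big((j,s),(l,s')\big)=k_j^\top Q^{-1}k_l,\qquad\beta_0(j,s)=s-k_j^\top Q^{-1}\tau.$$

Then $M\sup|K|\le3n\Lambda/\vartheta(\Lambda)$, so Appendix D applies. Take $p_+=3/4$ on copy $1$ and $p_+=1/2$ elsewhere. The resulting graphon has $2n$ blocks.

The operator $I+gT_W$ is positive definite plus $c_*$ times a fixed rank-one operator. It is therefore invertible for all but at most one $c_*$. Fix an admissible value and put $b=u(I+gT_W)^{-1}\beta$. This input is piecewise Lipschitz, because $b-u\beta$ is constant on blocks.

If $g<0$, we consider all states. If $g>0$, we consider only states with $x_+=x_-$. In both cases $\lambda\Delta^2\ge0$. With integrals taken against $\hat\nu$, define

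$$\mu(x)=Q^{-1}\Big(\int kx-\tau\Big),\qquad h^0=s+k\cdot\mu(x).$$

Up to a constant, the energy is $\int(U(x)-sx)-\frac12\mu^\top Q\mu+\frac\lambda2\Delta^2$. Choosing this constant suitably, Lemma 3 gives, for $|\mu|\le\varepsilon$,

$$E=\Phi(\mu)+X,\qquad X=\int\big(U(x)-h^0x+G(h^0)\big)+\tfrac\lambda2\Delta^2\ge0. \tag{9}$$

**Step 4: Two bounds on $X$.**

Let $e=x-\vartheta(h^0)$. By (5),

$$\langle r,e\rangle=\int(f(x)-h^0)e+\lambda\Delta^2.$$

This is at least $X$ by convexity of $U$, and at least $c\|e\|_2^4$ by (7). Hence

$$\|e\|_2\le C\|r\|_2^{1/3},\qquad X\le C\|r\|_2^{4/3}. \tag{10}$$

For $v\in\mathbb R^3$, insert $U(x)\ge(h^0+k\cdot v)x-G(h^0+k\cdot v)$ into (9). Since $\Psi_j''\le3$,

$$X\ge v\cdot\Big(\int kx-\sum_jk_j\Psi_j'(k_j\cdot\mu)\Big)-\tfrac{3n}2|v|^2=v\cdot\nabla\Phi(\mu)-\tfrac{3n}2|v|^2.$$

Optimizing over $v$ gives

$$X\ge|\nabla\Phi(\mu)|^2/(6n). \tag{11}$$

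**Step 5: An open trapping set.**

Fix $x_{\max}$ as in Lemma 1, with $x_{\max}>\vartheta(\Lambda+\varepsilon)$. For small $R_0>0$, let $\mathcal O$ be the set of states under consideration that satisfy

$$\|x\|_\infty<x_{\max},\qquad|\mu|<\varepsilon,\qquad R>0,\qquad E<\kappa R_0^{17},\qquad E<2\kappa R^{17}.$$

This set is open, relative to the subspace $x_+=x_-$ if $g>0$.

To see that it is nonempty, take a point $\mu^*$ with $H=0$ and with $R=R^*>0$ small. Let $x_\pm=\vartheta(s+k\cdot\mu^*)$. Then

$$\mu(x)=\mu^*-Q^{-1}\nabla\Phi(\mu^*)=\mu^*+O\big((R^*)^{16}\big),$$

$$E(x)=\Phi(\mu^*)-\tfrac12(\mu(x)-\mu^*)^\top Q(\mu(x)-\mu^*)\le\kappa(R^*)^{17}.$$

So $x\in\mathcal O$ for small $R^*$. By uniform approximation, $\mathcal O$ also contains piecewise Lipschitz states.

We claim that $\mathcal O$ is forward invariant. In $\mathcal O$, (9) gives $R<R_0$ and $H\le R^{17}$. Then (8) gives $|\mu|\le4\varepsilon/5$. By Lemma 1, a first exit can occur only in one of two ways.

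*Case $R=0$.* Since $0\le X\le\kappa R^{17}$ before the exit, $X=0$ at the exit. Then $x_\pm=\vartheta(h^0)$ is an equilibrium. By uniqueness, it cannot be reached in finite time from a different state.

*Case $R>0$ and $E=2\kappa R^{17}$.* By (8)–(11),

$$\kappa R^{17}=X+\kappa H\le CR^{-3}X\le CR^{-3}\|r\|_2^{4/3},$$

so $\|r\|_2\ge cR^{15}$. Also $|\dot R|\le C\|r\|_2$. For small $R_0$ it follows that

$$\frac d{dt}\big(E-2\kappa R^{17}\big)\le-\|r\|_2\big(\omega_0\|r\|_2-CR^{16}\big)<0.$$

This is impossible at a first exit, and the claim follows.

**Step 6: Oscillation.**

Along any solution in $\mathcal O$, Lemma 1, (10), and (11) give $\nabla\Phi(\mu)\to0$. There is no critical point with $R>0$, so $R(t)\to0$. Since $R(t)$ is positive and continuous, (8) gives $\liminf\psi=1$ and $\limsup\psi=3$.

By (6) and (10), the mean state equals

$$\frac1{2M}\Psi_1'(\varepsilon\psi/5)+o(1).$$

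As $\Psi_1'$ is strictly increasing, this has no limit. Returning to $\theta=(ux+b)/\bar d$ proves (2). ∎

### F. Proof of Theorem 4

Now $\eta=a-1>0$ and $|g|\ge2\cdot10^4\eta$. We build a pattern that can rotate on a circle, as in ring models of neural activity [18]. Agents that leave an unstable opinion late will turn it repeatedly.

**Step 1: The signed system.**

Define $0<x_0<w_0<1$ by $q(x_0)=2\eta$ and $q(w_0)=576\eta$. Put

$$h_0=f(x_0),\qquad L=144\eta,\qquad\kappa=x_0/w_0,\qquad B=f(w_0)/w_0.$$

By (4), $f'(x_0)=\eta$, $-\eta<h_0/x_0<0$, and $-\eta<B<192\eta$. There is also $x_1\in(0,x_0)$ with $f(x_1)=h_0$ and $f'(x_1)<0$. The function $V(w)=U(w)-Bw^2/2$ satisfies $V'(w_0)=0$ and $V''(w_0)\ge384\eta>2L$. For $f_2=f''(x_0)$ and $f_3=f'''(x_0)$, we compute

$$\frac{f_2^2}{f_3}=\frac{4x_0^2}{(2+6x_0^2)(1-x_0^2)}\le4\eta.$$

Let $\Omega$ consist of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure, together with an atom of mass one. Write the state as $(x,w)$. Let $\bar x$ be the mean over $\mathbb T$, and let $P_j$ be the projection onto the span of $\cos js$ and $\sin js$. For small $\sigma\in(0,\eta)$, use the energy

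$$E=\int U(x)+V(w)-\frac{h_0}{2x_0}\bar x^2+\frac L2(\bar x-\kappa w)^2-\frac{\eta+\sigma}2\|P_1x\|_2^2+\frac L2\|P_2x\|_2^2.$$

It defines a system (3) with zero input and a finite-rank kernel. The field on the circle is

$$h=\frac{h_0}{x_0}\bar x-L(\bar x-\kappa w)+(\eta+\sigma)P_1x-LP_2x.$$

The kernel is bounded by $3L+5\eta=437\eta$, and $M=2$. So Appendix D applies.

Let $F(x,h)=-x+\tanh(ax+h)$, and note that $F_x(x_1,h_0)=-(1-x_1^2)f'(x_1)>0$. Fix $\delta>0$ with $10f_2\delta\le3\eta$, so small that the closed $\delta$-neighborhoods of $x_1,x_0,w_0$ are disjoint subsets of $(0,1)$ and:

- $f'>0$ and $f'''\ge f_3/2$ on $[x_0-\delta,x_0+\delta]$;
- $V''\ge2L$ on $[w_0-\delta,w_0+\delta]$;
- $f'(x)<0$ and $F_x(x,h)\ge\mu_0>0$ when $|x-x_1|,|h-h_0|\le\delta$.

Constants below do not depend on $\sigma$.

**Step 2: An energy inequality.**

Let $v=x-x_0$, $v_1=P_1v$, and $E_0=E(x_0,w_0)$. Suppose that $\|v\|_\infty\le\delta$ and $|w-w_0|\le\delta$. Taylor's theorem, $h_0<0$, and $\kappa<1$ give

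$$\begin{aligned}E-E_0\ge{}&\frac\eta2\|v-v_1\|_2^2-\frac\sigma2\|v_1\|_2^2+\frac{f_2}6\int v^3+\frac{f_3}{48}\|v_1\|_2^4\\&+\frac L4\|\bar v+P_2v\|_2^2+\frac L2(w-w_0)^2.\end{aligned}$$

Since $v_1^2$ contains only the frequencies $0$ and $2$,

$$\int v^3=3\int v_1^2(\bar v+P_2v)+\int(2v_1+v)(v-v_1)^2.$$

Here $|2v_1+v|\le5\delta$ and $\int v_1^4=\frac32\|v_1\|_2^4$. By Young's inequality,

$$\frac{f_2}6\Big|\int v^3\Big|\le\frac L4\|\bar v+P_2v\|_2^2+\frac{3f_2^2}{8L}\|v_1\|_2^4+\frac\eta4\|v-v_1\|_2^2.$$

As $3f_2^2/(8L)\le f_3/96$, we obtain

$$E-E_0\ge\frac\eta4\|v-v_1\|_2^2+\frac L2(w-w_0)^2+\frac{f_3}{96}\|v_1\|_2^4-\frac\sigma2\|v_1\|_2^2. \tag{12}$$

On the other hand, take $x^\circ=x_0+c_0\sqrt\sigma\cos s$ with $c_0>0$ small and fixed. Then, for some $c_1>0$,

$$E(x^\circ,w_0)-E_0=-c_0^2\sigma^2/4+O(c_0^4\sigma^2)\le-2c_1\sigma^2.$$

**Step 3: The pattern persists.**

Let $J$ be the union of two arcs of measure $\sigma^3$, centered at $0$ and $\pi/2$. Consider continuous initial data with $w=w_0$, with $x=x^\circ$ outside $J$, and with $0\le x\le x_0+\delta$.

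Suppose that, up to some time, $|w-w_0|\le\delta$ and $|x-x_0|\le\delta$ outside $J$. Changing $x$ on $J$ changes $E$ by $O(\sigma^3)$. Since $E$ decreases, the state obtained by replacing $x$ with $x_0$ on $J$ has energy at most $E_0-c_1\sigma^2$. Applying (12) to it yields

$$\|P_1x\|_2\asymp\sqrt\sigma,\qquad\|x-x_0-P_1x\|_2+|w-w_0|\le C\sigma. \tag{13}$$

Hence $\|h-h_0\|_\infty\le C\sqrt\sigma<\delta$. For small $\sigma$,

$$f(x_0-\tfrac\delta2)<h<f(x_0+\tfrac\delta2),\qquad f(x_1+\tfrac\delta2)<h<f(x_1-\tfrac\delta2). \tag{14}$$

The sign of $\dot x$ is that of $h-f(x)$, so no agent can leave $[x_0-\delta,x_0+\delta]$. Also $|w-w_0|<\delta$ by (13). By continuation, (13) and (14) hold for all $t\ge0$.

**Step 4: The initial condition.**

By (14), the interval $N=[x_1-\delta/2,x_1+\delta/2]$ is backward invariant for $\dot\xi=F(\xi,h(s,t))$. For each $s$, some solution $\xi(s,t)$ therefore stays in $N$ for all $t\ge0$. Since $F_x\ge\mu_0$ and $|F_h|\le1$, two such solutions with fields $h,\tilde h$ satisfy

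$$|\xi(0)-\tilde\xi(0)|\le\int_0^\infty e^{-\mu_0t}|h(t)-\tilde h(t)|\,dt. \tag{15}$$

In particular, $\xi$ is unique. Since $\partial_sh$ is uniformly bounded, $\xi(\cdot,0)$ is Lipschitz, with a constant $C_1$ independent of the initial data.

Choose a Lipschitz function $\chi:\mathbb T\to[0,1]$ that equals one outside $J$ and vanishes only at $0$ and $\pi/2$. Near its zeros, prescribe $\tau=\log(1/\chi)$ by

$$\tau(s)=|s|^{-4}\quad(s\text{ near }0),\qquad\log\tau(\pi/2\pm e^{-l})=l(4+\sin\log l)\quad(l\text{ large}).$$

For a $C_1$-Lipschitz function $\zeta:\mathbb T\to N$, start the system at $x=\zeta+\chi(x^\circ-\zeta)$ and $w=w_0$. The map $\zeta\mapsto\xi(\cdot,0)$ preserves this compact convex subset of $C(\mathbb T)$. It is continuous by (15) and continuous dependence on finite time intervals. Schauder's theorem gives a fixed point. For the corresponding solution,

$$c\chi(s)\le x(s,0)-\xi(s,0)\le\chi(s). \tag{16}$$

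**Step 5: The late agents.**

Let $S(t)=\{s:x(s,t)<x_0-\delta\}$. Since $F_x\le a$, (16) gives $0\le x-\xi\le\chi e^{at}$. Conversely, $x-\xi\ge c\chi e^{\mu_0t}$ until $x$ reaches $x_1+\delta$. By (14), the agent then reaches $x_0-\delta$ within a bounded time. Thus, for large $t$,

$$\{\tau\ge2at\}\subset S(t)\subset\{\tau\ge\mu_0t/2\}.$$

Split $S(t)$ into its parts $S_0(t)$ near $0$ and $S_1(t)$ near $\pi/2$. The derivative of $l(4+\sin\log l)$ lies in $[2,6]$. So, uniformly for $t\in[T,2T]$ with $T$ large,

$$|S_0(t)|\asymp T^{-1/4},\qquad|S_1(t)|\asymp e^{-l},\quad\text{where }l(4+\sin\log l)=\log T.$$

Along one sequence $T\to\infty$ we have $e^{-l}=T^{-1/3}$. Along another we have $e^{-l}=T^{-1/5}$. By Lemma 1, each interval $[T,2T]$ contains a time at which $\|r\|_2\le CT^{-1/2}$. We obtain sequences $t_n,t_n'\to\infty$ such that

$$|S_1|+\|r\|_2=o(|S_0|)\ \text{ at }t_n,\qquad|S_0|+\|r\|_2=o(|S_1|)\ \text{ at }t_n'. \tag{17}$$

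**Step 6: The pattern keeps turning.**

Let $\vartheta(h)$ be the root of $f=h$ in $[x_0-\delta/2,x_0+\delta/2]$. Periodicity gives $\int\vartheta(h)\,\partial_sh=0$ and $\int x\,\partial_sP_jx=0$. Hence

$$\int_{\mathbb T}(\vartheta(h)-x)\,\partial_sh=0.$$

Outside $S(t)$ we have $|\vartheta(h)-x|\le C|r|$. On $S(t)$ we have $\delta/2\le\vartheta(h)-x\le2$. The function $\partial_sh$ is uniformly bounded and Lipschitz in $s$, and $S_0,S_1$ shrink to points. So (17) forces

$$\partial_sh(0,t_n)\to0,\qquad\partial_sh(\pi/2,t_n')\to0.$$

Write $P_1x=m_1\cos s+m_2\sin s$. By (13), $|\mathbf m|\ge c\sqrt\sigma$ and $\partial_sh=(\eta+\sigma)\partial_sP_1x+O(\sigma)$. Thus $\mathbf m(t)$ has limit points $\mathbf m',\mathbf m''$ with $|m_2'|,|m_1''|\le C\sigma$. For small $\sigma$ they are linearly independent. Choose $\psi$ so that $(\cos\psi,\sin\psi)$ has positive inner product with $\mathbf m'$ and negative inner product with $\mathbf m''$.

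Finally, apply Appendix D with $x_+=x_-$. Take $p_\pm=\frac12\pm\frac14\cos(s-\psi)$ on the circle and $p_\pm=\frac12$ on the atom. The signed solution does not depend on these weights. By (6), at normalized time $t$ the mean opinion is

$$\frac u{8\bar d}\big(m_1(t)\cos\psi+m_2(t)\sin\psi\big).$$

It has a positive and a negative limit point. ∎

## REFERENCES

[1] Y. Xing, A. Bizyaeva, and K. H. Johansson, "Behavior of nonlinear opinion dynamics over large networks," arXiv:2609.14086, 2026.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Automat. Control*, vol. 68, 2023.

[3] Y. Xing, A. Bizyaeva, M. T. Schaub, and K. H. Johansson, "Nonlinear opinion dynamics over graphons," arXiv:2612.16030, 2026.

[4] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81, 1984.

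[5] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[6] M. Forti and A. Tesi, "Absolute stability of analytic neural networks: An approach based on finite trajectory length," *IEEE Trans. Circuits Syst. I*, vol. 51, 2004.

[7] L. Simon, "Asymptotics for a class of non-linear evolution equations, with applications to geometric problems," *Ann. of Math.*, vol. 118, 1983.

[8] E. Feireisl, F. Issard-Roch, and H. Petzeltová, "A non-smooth version of the Łojasiewicz–Simon theorem with applications to non-local phase-field systems," *J. Differential Equations*, vol. 199, 2004.

[9] C. G. Gal and M. Grasselli, "Longtime behavior of nonlocal Cahn–Hilliard equations," arXiv:1207.4018, 2012.

[10] J. M. Ball and Y. Şengül, "Quasistatic nonlinear viscoelasticity and gradient flows," *J. Dynam. Differential Equations*, vol. 27, 2015.

[11] S. Park and R. L. Pego, "Convergence and non-convergence in a nonlocal gradient flow," arXiv:2308.04281, 2023.

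[12] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*. Springer, 1982.

[13] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "Follow the regularized leader does not converge in constrained optimization," arXiv:2610.35004, 2026.

[14] P. Poláčik and K. P. Rybakowski, "Nonconvergent bounded trajectories in semilinear heat equations," *J. Differential Equations*, vol. 124, 1996.

[15] P. Hegarty, D. Ognissanti, and E. Wedin, "Non-convergence in heterogeneous Hegselmann–Krause dynamics: The bounded influence model," arXiv:2610.37246, 2026.

[16] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[17] J. M. Hendrickx, "A lifting approach to models of opinion dynamics with antagonisms," in *Proc. IEEE Conf. Decision and Control*, 2014.

[18] R. Ben-Yishai, R. L. Bar-Or, and H. Sompolinsky, "Theory of orientation tuning in visual cortex," *Proc. Natl. Acad. Sci. USA*, vol. 92, 1995.
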